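# A Sharp Lower Bound for the Damped Ben-Israel Iteration at an Isolated Singularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boggs [2] proved convergence theorems for the Ben-Israel iteration $x_{k+1}=x_k-t_kF'(x_k)^+F(x_k)$, with steplengths bounded away from zero, when $F'$ has constant rank. We ask how much survives if the rank drops at a zero of $F$. For each $\delta>0$ and $T\ge1$ we construct a polynomial homeomorphism of $R^3$ whose derivative is singular only at its zero. The field $F'^+F$ is continuous, and the continuous analogue of the iteration converges from every point. Yet from any starting point off one line, no steplengths in $(0,T]$ give $\|F(x_k)\|=O(k^{-1-\delta})$, and those bounded away from zero do not give convergence at all. Near the zero, the same holds for all positive steplengths which do not increase the residual. The exponent $1$ is sharp. For analytic $F$, steplengths of order $1/k$ give $\|F(x_k)\|=O(k^{-\gamma})$ with some $\gamma>1$. This holds from every point near a zero around which $F'^+F$ is continuous, and from almost every point whose continuous trajectory keeps full row rank and stays in a compact set.

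**I. Introduction.** Let $D\subset R^n$ be open, let $F:D\to R^m$ be smooth, and consider the problem of minimizing the $l_2$ norm $\|F(x)\|$. The method of Ben-Israel [1], with steplengths $t_k>0$, is

$$(1.1)\qquad x_{k+1}=x_k-t_kG(x_k),\qquad G(x)=F'(x)^+F(x),$$

where $F'(x)^+$ is the Moore-Penrose inverse. It includes the damped Newton and Gauss-Newton methods, and it is Euler's method for the *continuous analogue*

$$(1.2)\qquad x'=-G(x).$$

Boggs [2] analyzed (1.1) by finding a Lyapunov function for (1.2) and showing that it also serves for (1.1) when the $t_k$ lie in a suitable interval $[\underline t,\bar t]$ with $\underline t>0$. His theorems on (1.1) assume that $F'$ has constant rank. One of his reasons for using Lyapunov's method, however, is that it can accommodate an isolated singularity at the solution. This suggests that his result should persist if the rank drops only at that point, at least when $G$ remains continuous. Failing that, one would expect some steplength rule to recover the linear convergence which is familiar at multiple roots.

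The known results leave this question open. Under nondegeneracy conditions on the higher derivatives, Newton's method converges linearly to a singular zero from a large set of starting points. (See Reddien [15], Griewank [9], and Decker, Keller and Kelley [4].) Fischer, Izmailov and Solodov [8] treat line searches under conditions of the same kind. Without such conditions, Griewank and Osborne [10] showed that Newton's method can diverge from arbitrarily close starting points. Theirs is the closest earlier work, and we borrow from it the device of making one equation a parabola. Their divergence results concern unit steps.

Line searches are also known to stall at singular points which are not solutions; see Byrd, Marazzi and Nocedal [3]. Our example has no such points. Yudin and Gasnikov [16] give lower bounds for a much wider class of methods, but their problems and dimensions change with the number of steps, so the bounds do not limit the asymptotic rate on a fixed problem. Finally, quadratic convergence can be recovered at many singular zeros by changing the system or the direction, as in [14] and [17]. Here we keep the direction $G$ and vary only the steplength.

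We show that both of the above expectations are false, and we find the exact worst-case exponent. For every even $p\ge10$ we give a polynomial system in three variables which satisfies the hypotheses of Boggs's Theorem 3.2 except that the rank drops at the solution itself. For an open set of starting points and *every* sequence $t_k\in(0,1]$,

$$(1.3)\qquad \|F(x_k)\|\ge c\,(k+1)^{-p/(p-2)}\quad\text{for all }k.$$

Thus at least a constant times $\epsilon^{-1+2/p}$ steps are needed to reduce the residual to $\epsilon$, even if the steplengths are chosen with full knowledge of $F$. For the points of this open set near the solution, (1.3) also holds for every monotone line search, including the exact one. Conversely, under either of the two hypotheses stated in the abstract, an analytic system admits the rate $O(k^{-\gamma})$ with some $\gamma>1$. By (1.3), no $\gamma>1$ serves for all such systems.

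Section II contains a quantitative instability theorem and the facts about analytic functions that we need. The lower bound is proved in Section III and the matching upper bounds in Section IV.

**II. Instability and Subanalytic Sets.** Chetaev's method proves instability by exhibiting a function which increases along solutions near the equilibrium. (See Hahn [11].) Since our differential equation will be stable, the function must be allowed to decrease on very short steps. The following definition takes this into account.

*Definition 2.1.* Let $\{x_k\}$ be a solution of (1.1), and let $Y$ be a set such that $d_k=\operatorname{dist}(x_k,Y)>0$ for all $k$. A function $U$ is a *Chetaev function of order $q>0$* for $\{x_k\}$ and $Y$ if there is a constant $A>0$ such that, for all $k$,

$$(2.1)\qquad |U(x_k)-\log d_k|\le1,\qquad d_{k+1}\ge d_k/2,$$

and

$$(2.2)\qquad U(x_{k+1})-U(x_k)\ge\min\Big\{0,\ \frac{t_k^2}{A\,d_k^{\,q}}-At_k\Big\}.$$

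**THEOREM 2.2.** *Let $U$ be a Chetaev function of order $q$. Then $d_k\ge c(k+1)^{-1/q}$ for all $k$, where $c>0$ depends only on $A$, $q$ and $d_0$. If also $t_k\ge\underline t>0$ for all $k$, then $\inf_k d_k>0$.*

*Proof.* Put $\Delta_k=\max\{0,U(x_k)-U(x_{k+1})\}$. By (2.1), $\Delta_k\le3$. Minimizing over $t_k$ in (2.2) gives $\Delta_k\le A^3d_k^{\,q}/4$. The numbers $W_k=\exp(-qU(x_k))$ satisfy $e^{-q}\le W_kd_k^{\,q}\le e^q$. Therefore

$$W_{k+1}\le W_ke^{q\Delta_k}\le W_k(1+qe^{3q}\Delta_k)\le W_k+qe^{4q}A^3/4 .$$

Thus $W_k$ grows at most linearly, which proves the first assertion.

For the second, let $d=(\underline t/A^2)^{1/q}$. If $d_k\le d$, then $U(x_{k+1})\ge U(x_k)$ by (2.2). If $d_k>d$, then $U(x_{k+1})\ge\log(d/2)-1$ by (2.1). Hence $U(x_k)$ is bounded below, and so is $\log d_k$. ∎

The remaining facts are used only in Section IV. We call a set *definable* if it is globally subanalytic, and a map definable if its graph is. Semialgebraic sets are definable, and so is the restriction of a real analytic map to a closed ball in its domain. The class is closed under finite unions, complements, products and projections. Since the Moore-Penrose inverse is characterized by polynomial equations, $G$ is definable on any finite union of closed balls in $D$ when $F$ is analytic. The following results are in van den Dries [5] and van den Dries and Miller [6].

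**THEOREM 2.3.** (a) *A definable subset of $R$ is a finite union of points and intervals. The relative boundary of a definable subset of the unit sphere $S^{m-1}$ has surface measure zero.*

(b) *From a definable family of nonempty sets $X_\tau$ one can select points $\xi(\tau)\in X_\tau$ so that $\xi$ is definable.*

(c) *A bounded definable map $\xi:(0,\epsilon)\to R^n$ is given, for small $\tau$, by a convergent power series in $\tau^{1/N}$ for some positive integer $N$.*

**III. The Lower Bound.** Fix $T\ge1$ and an even integer $p\ge10T$. Write the points of $R^3$ as $x=(z,v)$, with $z$ complex and $v$ real, and define

$$(3.1)\qquad F(x)=\big(z(r+iw)^2,\ w\big),\qquad r=|z|^p,\quad w=|z|^2-v .$$

This is a real polynomial map of $R^3$ into itself. For $z\neq0$, put

$$(3.2)\qquad \rho=\frac wr,\qquad h=\frac{\rho^2-1+2i(p+1)\rho}{\rho^2+2p+1}.$$

The numerator of $h$ has modulus at least $\rho^2+1$. Also $|\operatorname{Re}h|\le1$ and $|\operatorname{Im}h|\le(p+1)/\sqrt{2p+1}$. Hence

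$$(3.3)\qquad \frac1{2p+1}\le|h|\le p .$$

We begin with the continuous analogue. A subscript $+$ will denote the value of a quantity at $x_+=x-tG(x)$.

**LEMMA 3.1.** *The map (3.1) is a homeomorphism of $R^3$ with $F(0)=0$, and $F'(x)$ is nonsingular for $x\ne0$. The field $G$ is continuous, and the origin is globally asymptotically stable for (1.2). For $z\neq0$,*

$$(3.4)\qquad z_+=(1+th)z,\qquad w_+=(1-t)w+t^2|hz|^2 .$$

*Proof.* The change of variables $(z,v)\mapsto(z,w)$ is a diffeomorphism. For fixed $w$, the map $H=z(r+iw)^2$ rotates and scales the circle of radius $|z|$ onto the circle of radius $|z|(r^2+w^2)$. The latter radius increases strictly from $0$ to $\infty$. So $F$ is bijective and proper, and is therefore a homeomorphism. In polar coordinates, the real Jacobian determinant of $H$ with respect to $z$ is found to be

$$(r^2+w^2)\big((2p+1)r^2+w^2\big),$$

which vanishes only at the origin.

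For $x\ne0$, the direction $-G(x)$ is determined by $dw=-w$ and $dH=-H$. If $z\ne0$ and we write $dz=hz$, then $dr=pr\operatorname{Re}h$, and the equation $dH/H=-1$ becomes

$$h+2\,\frac{p\operatorname{Re}h-i\rho}{1+i\rho}=-1 .$$

Its solution is (3.2). Since $w$ is a quadratic function of $x$, (3.4) follows.

In the original variables, $-G(x)=(hz,\ w+2|z|^2\operatorname{Re}h)$ for $z\ne0$, while $G(x)=x$ on the axis $z=0$. By (3.3), $\|G(x)\|=O(\|x\|)$ near the origin, so $G$ is continuous. Finally, the solutions of (1.2) are $x(s)=F^{-1}(e^{-s}F(x_0))$, which gives the stability assertion. ∎

Formula (3.4) explains the construction. The quantity $|z|$ can decrease only in the thin shell $|w|<|z|^p$ about the paraboloid $v=|z|^2$. Each step adds $|z_+-z|^2$ to $w$, so only very short steps stay in the shell. The factor $i$ in (3.1) keeps $h$ from vanishing on the boundary of the shell. To make this precise, let $\sigma=\max\{-1,\min\{1,\rho\}\}$ and set

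$$U(x)=\log|z|+\frac{2T}{p}\,\sigma\qquad(z\neq0).$$

We read off from (3.2) that

$$(3.5)\qquad \operatorname{Re}h\ge-\frac{1-\sigma^2}{2p+1}\ \text{ for all }\rho,\qquad \operatorname{Re}h\ge\frac12\ \text{ if }|\rho|\ge p .$$

**LEMMA 3.2.** *There is a constant $A$, depending only on $p$ and $T$, with the following property. Let $z\ne0$ and $t>0$, and assume that $t\le T$ or $|\rho|\ge p$. Then $|z_+|\ge|z|/2$ and*

$$U(x_+)-U(x)\ge\min\Big\{0,\ \frac{t^2}{A|z|^{p-2}}-At\Big\}.$$

*Proof.* We estimate

$$E=p\,[U(x_+)-U(x)]=p\log|1+th|+2T(\sigma_+-\sigma).$$

If $t>1$ and $|\rho|\ge p$, then $|1+th|\ge3/2$ by (3.5), and $E\ge p\log(3/2)-4T\ge0$. We may therefore assume that $t\le T$, and that either $t\le1$ or $|\rho|<p$.

By (3.5), $|1+th|\ge1-\eta$, where $\eta=t(1-\sigma^2)/(2p+1)<1/2$. Thus $|z_+|\ge|z|/2$. Since $\log(1-\eta)\ge-2\eta$, we also have

$$(3.6)\qquad p\log|1+th|\ge-t(1-\sigma^2).$$

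If $\sigma=-1$, it follows that $E\ge0$. If $\sigma_+=1$, then $E\ge(1-\sigma)\big(2T-t(1+\sigma)\big)\ge0$.

In the remaining case $\rho>-1$ and $\rho_+<1$, so that $\rho\ge\sigma$ and $\sigma_+\ge\rho_+$. We claim that

$$(1-t)\rho\ge\sigma-pt .$$

If $t\le1$, then $(1-t)\rho\ge(1-t)\sigma\ge\sigma-t$. If $|\rho|<p$, the claim is immediate.

Now put $\lambda=r/r_+=|1+th|^{-p}$. We have $\frac12\le|1+th|\le1+pT$ and $\big||1+th|-1\big|\le pt$. So there is a constant $A_1=A_1(p,T)$ with $A_1^{-1}\le\lambda\le A_1$ and $|\lambda-1|\le A_1t$. By (3.3) and (3.4),

$$\sigma_+\ge\rho_+=\lambda\Big[(1-t)\rho+\frac{t^2|h|^2}{|z|^{p-2}}\Big]\ge\sigma-(p+1)A_1t+\frac{t^2}{A_1(2p+1)^2|z|^{p-2}} .$$

The right side of (3.6) is at least $-t$, and the result follows. ∎

We can now prove the main theorem.

**THEOREM 3.3.** *Let $F$ be given by (3.1), and let $\{x_k\}$ be generated by (1.1) from a point with $z_0\neq0$. Assume that the steplengths are positive and satisfy one of the following conditions:*

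(A) *$t_k\le T$ for all $k$;*

(B) *$\|F(x_{k+1})\|\le\|F(x_k)\|$ for all $k$, and $\|F(x_0)\|\le p^{-2p-1}$.*

*Then the following statements hold, with $c>0$ depending only on $p$, $T$ and $x_0$.*

(a) *$\|x_k\|\ge|z_k|\ge c(k+1)^{-1/(p-2)}$ for all $k$. If $\inf t_k>0$, then $\inf\|x_k\|>0$.*

(b) *$\limsup_{k\to\infty}k^{p/(p-2)}\|F(x_k)\|>0$.*

(c) *If $\frac12|z_0|^2<v_0<|z_0|^2$, and either all $t_k\le1$ or* (B) *holds, then*

$$\|F(x_k)\|\ge c(k+1)^{-p/(p-2)}\quad\text{for all }k .$$

*Proof.* We first check that Lemma 3.2 applies to every step. It then follows by induction that $z_k\ne0$. Under (A) there is nothing to check. Under (B), the inequality $\|F(x)\|\ge|z|^{2p+1}$ shows that every iterate satisfies $|z|\le1/p$, and hence

$$(3.7)\qquad (p+1)^2(2p+1)^2\,r<|z|^2 .$$

Consider a step with $|\rho|<p$. Then

$$(3.8)\qquad w_+\le\|F(x)\|\le|w|+|z|(r^2+w^2)\le(p^2+p+1)r .$$

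If $t>1$, we would obtain

$$t^2|hz|^2=w_++(t-1)w\le t^2(p+1)^2r,$$

contrary to (3.3) and (3.7). So under (B), $|\rho|<p$ implies $t\le1$, and the lemma applies.

Consequently $U$ is a Chetaev function of order $p-2$ for $\{x_k\}$ and the axis $z=0$. Theorem 2.2 gives (a). For the rest of the proof put $\beta=1/(p-2)$ and $a=|hz|^2$. Then $p/(p-2)=1+2\beta$, and by (a) and (3.3),

$$(3.9)\qquad a_k\ge c_1(k+1)^{-2\beta}$$

with $c_1=c_1(p,T,x_0)>0$.

Suppose that (b) is false. Then $z_k\to0$ and $w_k=o(k^{-1-2\beta})$. By (3.4),

$$t_j^2a_j=w_{j+1}-w_j+t_jw_j\le w_{j+1}-w_j+\tfrac12t_j^2a_j+\frac{w_j^2}{2a_j}.$$

Since $t_j^2a_j=|z_{j+1}-z_j|^2$, we conclude from (3.9) that

$$\sum_{j=k}^{2k-1}|z_{j+1}-z_j|^2\le2(w_{2k}-w_k)+\sum_{j=k}^{2k-1}\frac{w_j^2}{a_j}=o(k^{-1-2\beta}).$$

The Cauchy-Schwarz inequality gives $|z_{2k}-z_k|=o(k^{-\beta})$. Adding these estimates for $k,2k,4k,\dots$, we find that $|z_k|=o(k^{-\beta})$. This contradicts (a), and (b) is proved.

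For (c) it suffices to show that at every step

$$(3.10)\qquad w_+\ge\frac{wa}{w+a}>0 .$$

Indeed, this gives $1/w_{k+1}\le1/w_k+1/a_k$. By (3.9), $1/w_k$ is then at most a constant times $(k+1)^{1+2\beta}$, and $\|F(x_k)\|\ge w_k$.

If $w>0$ and $t\le1$, then $w_+\ge(1-t)^2w+t^2a$, and minimization over $t$ yields (3.10). Since $w_0>0$, this settles the case in which all $t_k\le1$.

Under (B), we show that the condition $0<w\le|z|^2/2$, which holds initially, implies (3.10) and is preserved. If $\rho<p$, then $t\le1$, so (3.10) holds. Moreover, (3.7) and (3.8) give $w_+\le|z|^2/8\le|z_+|^2/2$.

If $\rho\ge p$, then (3.5) gives $a\ge|z|^2/4\ge w/2$ and $|z_+|^2\ge(1+t)|z|^2$. Hence

$$w_+=w-tw+t^2a\ge w-\frac{w^2}{4a}\ge w-\frac{w^2}{w+a},$$

which is (3.10). Next, $w_+-w\le t^2p^2|z|^2$ by (3.3) and (3.4). Since $w_+\le\|F(x)\|$ and $r\le w$, we also have $w_+-w\le|z|(r^2+w^2)\le|z|^5/2$. The geometric mean of these two bounds is at most $t|z|^2/2$, because $|z|\le1/p$. Therefore $w_+\le(1+t)|z|^2/2\le|z_+|^2/2$, and the proof is complete. ∎

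Condition (B) places no bound on the steplengths. It covers backtracking rules and exact minimization of the residual along the ray.

To compare with [2], take $T=2$ and let $D$ be a ball about the origin. Then $F'^TF$ is Lipschitz continuous on $D$, the origin is the only stationary point of $V=\frac12\|F\|^2$, and $V'^TG=2V$. Nevertheless, the origin is not asymptotically stable for (1.1) with any constant steplength $t$. For $t\le2$ this follows from (a). For $t>2$ it follows because $x_+=(1-t)x$ on the axis. Thus the constant rank hypothesis of [2, Theorem 3.2] cannot be waived even at the single point $x^*$. Likewise, the condition $V'^TG\ge c\|G\|^2$ of [2, Theorem 2.6] cannot be replaced by $V'^TG=2V$ if asymptotic stability is to carry over to (1.1).

The exclusions in Theorem 3.3 are needed. On the axis a unit step reaches the solution. From a point with $w=0$ and $z\ne0$, the long step $t=2p+1$ reaches the axis. We also note that the conclusions under (A) extend to all $m,n\ge3$, by passing to the map $(x,y,y')\mapsto(F(x),y,0)$.

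**IV. Harmonic Steplengths.** We now show that the exponent $1$, which (1.3) approaches as $p\to\infty$, is the correct one. Throughout this section $F:D\subset R^n\to R^m$ is real analytic.

The first result keeps the standing assumption of [2] that $G$ is continuous, and assumes nothing about the rank. Its steplengths are those familiar from the conditional gradient method [7]. Both lemmas below test an inequality along a worst-case definable curve, in the manner of Kurdyka [13].

**LEMMA 4.1.** *Let $F(x^*)=0$, and let $G$ be continuous near $x^*$. Then there are $\alpha\in(0,1/6]$ and a closed ball about $x^*$ on which*

$$(4.1)\qquad \|G\|\le\|F\|^\alpha,\qquad\|F-F'G\|\le\tfrac18\|F\| .$$

*Proof.* Let $K$ be a closed ball about $x^*$ on which $G$ is continuous. Since $K$ can be shrunk afterwards, it is enough to prove (4.1) at the points of $K$ where $\|F\|$ is small.

The function $g(\tau)=\max\{\|G(x)\|:x\in K,\ \|F(x)\|\le\tau\}$ is definable. It tends to zero with $\tau$, because $K$ is compact and $G$ vanishes wherever $F$ does. Theorem 2.3(c) gives the first inequality.

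Suppose that the second fails at points with arbitrarily small $\|F\|$. By Theorem 2.3(a) and (b), it fails along a definable curve $\xi(\tau)\in K$ with $\|F(\xi(\tau))\|=\tau$. The series for $y(\tau)=F(\xi(\tau))$ begins with a term linear in $\tau$, so $y-\tau y'=o(\tau)$. But $\tau y'$ lies in the range of $F'(\xi)$, and $F'G$ is the point of that range nearest to $F$. Hence $\|F-F'G\|=o(\tau)$ along the curve, a contradiction. ∎

**THEOREM 4.2.** *Let $F(x^*)=0$, and let $G$ be continuous near $x^*$. Then there are $\gamma>1$ and a neighborhood $D_0$ of $x^*$ such that, for every $x_0\in D_0$, the sequence (1.1) with $t_k=2/(k+2)$ converges to a zero of $F$ and satisfies $\|F(x_k)\|=O(k^{-\gamma})$.*

*Proof.* Let $K$ be the ball of Lemma 4.1, let $d$ be its radius, and let $L$ be a Lipschitz constant for $F'$ on $K$. Put $\gamma=1/(1-2\alpha)\le3/2$. Choose $M>0$ with $2LM^{2\alpha}\le M/4$, and then choose $l$ with

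$$(4.2)\qquad \sum_{k\ge l}2M^\alpha(k+2)^{-1-\alpha\gamma}<d/2 .$$

Since $G$ is continuous and $G(x^*)=0$, there is a neighborhood $D_0$ of $x^*$ from which $\|x_l-x^*\|<d/2$ and $\|F(x_l)\|\le M(l+2)^{-\gamma}$.

We show by induction that $x_k\in K$ and $\|F(x_k)\|\le M(k+2)^{-\gamma}$ for $k\ge l$. If this holds up to the index $k$, then by (4.1) the lengths of the steps from $x_l$ to $x_{k+1}$ are bounded by the terms of (4.2). So $x_{k+1}\in K$. Write $j=k+2$ and note that $2\alpha\gamma=\gamma-1$. Taylor's theorem and (4.1) give

$$\begin{aligned}\|F(x_{k+1})\|&\le\big(1-\tfrac78t_k\big)\|F(x_k)\|+\tfrac12Lt_k^2\|F(x_k)\|^{2\alpha}\\&\le Mj^{-\gamma}\Big(1-\frac7{4j}+\frac1{4j}\Big)\le Mj^{-\gamma}\Big(1-\frac\gamma j\Big)\le M(j+1)^{-\gamma}.\end{aligned}$$

This completes the induction. The sequence converges by (4.2). ∎

When $F'$ has full row rank along the trajectory, no assumption on $G$ near the limit is needed, provided that a null set of starting points is discarded. The use of Sard's theorem to select a good direction $F/\|F\|$ goes back to the global Newton method; see Hirsch and Smale [12].

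**LEMMA 4.3.** *Let $K\subset D$ be a finite union of closed balls. For almost every $u\in S^{m-1}$ there is an $\alpha\in(0,1/2)$ such that $F'(x)$ has rank $m$ and $\|G(x)\|\le\|F(x)\|^\alpha$ whenever*

$$x\in K,\qquad0<\|F(x)\|<\alpha,\qquad\big\|F(x)/\|F(x)\|-u\big\|<\alpha .$$

*Proof.* For $j=1,2,\dots$, let $E_j$ be the set of $u\in S^{m-1}$ with the following property: if $x\in K$ and $F(x)=\tau u$ with $0<\tau<1/j$, then $F'(x)$ has rank $m$ and $\|G(x)\|\le\tau^{1/j}$. The conclusion holds at every relative interior point of an $E_j$. Each $E_j$ is definable, so its boundary is null. It therefore suffices to show that almost every $u$ belongs to some $E_j$.

By Sard's theorem, the values taken by $F$ at points of $K$ where its rank is less than $m$ form a null set. For almost every $u$, the ray through $u$ meets this set in a null subset of the ray, which is finite by Theorem 2.3(a). Fix such a $u$.

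If $\tau u\notin F(K)$ for all small $\tau>0$, there is nothing to prove. Otherwise, for all small $\tau>0$, the set $K\cap F^{-1}(\tau u)$ is nonempty and compact, and $G$ is continuous on it. Select a definable maximizer $\xi(\tau)$ of $\|G\|$ on this set. Differentiation of $F(\xi(\tau))=\tau u$ gives

$$F'(\xi)\,\tau\xi'(\tau)=F(\xi).$$

Since $G(\xi)$ is the solution of least norm of this linear system, Theorem 2.3(c) yields $\|G(\xi)\|\le\tau\|\xi'(\tau)\|=O(\tau^{1/N})$. Hence $u\in E_j$ for large $j$. ∎

Let $\Omega$ be the set of $x_0$ for which (1.2) has a solution on $0\le s<\infty$ that stays in a compact subset of $D$ and along which $F'$ has rank $m$. The rank at the limit is unrestricted. For example, suppose that $m=n$, that $x^*$ is an isolated zero, and that $F'$ is nonsingular at all other nearby points. Then $\Omega$ contains a punctured neighborhood of $x^*$, since $F(x(s))=e^{-s}F(x_0)$ along trajectories.

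**THEOREM 4.4.** *For almost every $x_0\in\Omega$ there is a $\gamma_0>1$ with the following property. If $0<\gamma<\gamma_0$ and $k_0$ is sufficiently large, then the sequence (1.1) with $t_k=\gamma/(k+k_0)$ converges to a zero of $F$ and satisfies $\|F(x_k)\|=O(k^{-\gamma})$. In particular, one may always take $\gamma=1$.*

*Proof.* We may assume that $F(x_0)\ne0$. Choose countably many sets $K$ as in Lemma 4.3 so that every compact subset of $D$ lies in one of them. The map $F/\|F\|$ is a submersion into $S^{m-1}$ wherever $F\ne0$ and $F'$ has rank $m$. So for almost every $x_0$ under consideration, the conclusion of the lemma holds at $u=F(x_0)/\|F(x_0)\|$ for all these sets $K$. Fix such an $x_0$, choose $d>0$ and a set $K$ containing all points within distance $d$ of its trajectory, and let $\alpha$ be given by the lemma. Put $\gamma_0=1/(1-2\alpha)$.

Along the trajectory $F'G=F$, so $F(x(s))=e^{-s}F(x_0)$. Choose $S>0$ so large that $\phi=\|F(x(S))\|$ satisfies

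$$2\phi<\alpha,\qquad(2\phi)^\alpha<\alpha d/2 .$$

Let $B\subset K$ be the closed ball of radius $d$ about $x(S)$, and let $L$ be a Lipschitz constant for $F'$ on $B$. Let $l$ be the first index with $t_0+\dots+t_{l-1}\ge S$. Since $G$ is smooth near the arc $x([0,S+1])$, the convergence of Euler's method shows that $x_l\to x(S)$ as $k_0\to\infty$.

For $k\ge l$ put

$$\pi_k=\prod_{j=l}^{k-1}(1-t_j),\qquad y_k=F(x_k)/\pi_k .$$

For large $k_0$ we have $t_k\le1/2$, and $\pi_k$ is within a factor $2$ of $\big((l+k_0)/(k+k_0)\big)^\gamma$ for all $k\ge l$. Since $\theta=\gamma(1-2\alpha)<1$,

$$\sum_{k\ge l}t_k^2\pi_k^{2\alpha-1}\le2\gamma^2(l+k_0)^{-\theta}\sum_{k\ge l}(k+k_0)^{\theta-2}=O(1/k_0).$$

We may therefore take $k_0$ so large that

$$(4.3)\qquad \|x_l-x(S)\|<\frac d2,\qquad\|y_l-\phi u\|+L\sum_{k\ge l}t_k^2\pi_k^{2\alpha-1}<\frac{\alpha\phi}2 .$$

We claim that $x_k\in B$ and $\|y_k-\phi u\|<\alpha\phi/2$ for all $k\ge l$. Suppose that this holds for $l\le j\le k$. Then $0<\|F(x_j)\|<2\phi\pi_j<\alpha$, and the direction of $F(x_j)$ is within $\alpha$ of $u$. By Lemma 4.3, $F'G=F$ at $x_j$ and $\|G(x_j)\|\le(2\phi\pi_j)^\alpha$. Using $\alpha t_j\pi_j^\alpha\le\pi_j^\alpha-\pi_{j+1}^\alpha$, we obtain

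$$(4.4)\qquad \sum_{j=l}^k\|x_{j+1}-x_j\|\le(2\phi)^\alpha/\alpha<d/2 .$$

Thus $x_{k+1}\in B$. By Taylor's theorem,

$$\|F(x_{j+1})-(1-t_j)F(x_j)\|\le\tfrac12Lt_j^2\pi_j^{2\alpha},$$

and division by $\pi_{j+1}\ge\pi_j/2$ gives $\|y_{j+1}-y_j\|\le Lt_j^2\pi_j^{2\alpha-1}$. Now (4.3) proves the claim for $k+1$.

The sequence converges by (4.4), and $\|F(x_k)\|<2\phi\pi_k=O(k^{-\gamma})$. ∎

Both theorems apply to the map (3.1), for which $\Omega=R^3-\{0\}$. By Theorem 3.3(b), the exponent $\gamma$ which they provide cannot exceed $p/(p-2)$ for that map. Hence in each of the two settings, $1$ is the largest exponent that steplengths in $(0,1]$ can guarantee for all analytic systems.

Our example needs three variables, and we have not determined the worst exponent in the plane. We have also not treated problems with nonzero residual, or overdetermined problems for which $G$ is discontinuous.
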